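# Compressing Encrypted Data: A Rate–Leakage Converse for Ciphers Fixed in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network operator without the key may have to compress data that is already encrypted. Kang and Liu showed that a permutation cipher allows optimal lossy compression of an i.i.d. source while revealing only the type. On a very large alphabet, however, the type is almost the whole plaintext. We prove that no cipher chosen before the distortion function avoids this cost.

Consider $n$ i.i.d. letters from an alphabet of size $q\to\infty$, a key of any length, and a ciphertext of $nq^{o(1)}$ bits. For every such cipher there is a distortion function for which $o(n\log q)$ bits give zero distortion without encryption. After encryption, vanishing distortion requires the message length plus the leakage of the ciphertext to be at least the entropy of the type, up to $o(n\log q)$. To this order, the permutation cipher therefore has the least leakage among ciphers that allow optimal compression for all distortion functions. For the uniform source and ciphertexts of $q^{o(1)}$ bits, we determine the whole first-order trade-off between rate, distortion and leakage.

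We also treat Hamming distortion and a cipher chosen before the source. If the ciphertext has polynomial length and is weakly secret for all sources, then the cipher loses a constant rate on some source made of i.i.d. binary blocks of logarithmic length. At low rates the proven loss approaches a factor of two.

## I. Introduction

The owner of some data and the operator who carries it are often different parties. The owner wants to encrypt at once. The operator, who is not trusted, wants to compress. Johnson *et al.* [1] asked whether the two operations can be performed in this reversed order without loss.

Let $X^n$ be i.i.d. with distribution $P_X$ on a set $\mathcal X$ of size $q\ge2$, and let $P_{X^n}$ denote its type. The key $K$ is independent of $X^n$ and has any distribution on any finite set $\mathcal K$. A *cipher* is a map
$$f:\mathcal X^n\times\mathcal K\to\{0,1\}^L,\qquad C=f(X^n,K).$$
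Padding if necessary, we always take $L\ge n\log q$. A *reversed code* for $f$ is a pair
$$g:\{0,1\}^L\to\{1,\dots,M\},\qquad \phi:\{1,\dots,M\}\times\mathcal K\to\mathcal Y^n .$$
Its output is $Y^n=\phi(g(C),K)$, and its distortion is $\frac1n\sum_i\mathsf E\,d(X_i,Y_i)$ for a function $d:\mathcal X\times\mathcal Y\to[0,1]$. A *plain code* is an ordinary fixed-length lossy code for $X^n$. Randomized systems are covered as well: the encryptor's coins can be added to the key, and the coins of a code can be fixed.

The *leakage* is $I(X^n;C)$, which is what the operator learns. Logarithms are to base 2, and $\log^+=\max\{\log,0\}$.

We start from two known reversed systems.

1. The modulo-sum cipher of [1] leaks nothing and permits optimal lossless compression. Lossy compression is done by Wyner–Ziv coding [2] and in general needs extra rate.
2. The permutation cipher of Kang and Liu [3] needs no extra rate for any $P_X$ and $d$, but it exposes the type. For a fixed alphabet this is only $O(\log n)$ bits, and the journal version [4] attains strong secrecy.

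Kang and Liu measure leakage after the compressor, which allows a short key. We measure it at the operator and place no limit on the key.

Both ciphers can be fixed before the compression problem is known. Some requirement of this kind is needed for a converse, since a cipher that knows $P_X$, $d$ and $M$ can do the compression itself.

When a letter is an image patch, or a block of a source with memory, $q$ far exceeds $n$. The type is then the list of letters that occur, and it can carry nearly all the entropy of $X^n$. We ask whether some other cipher combines the secrecy of the first system with the rate of the second. The answer is negative, in the following senses.

1. **The type is leaked or transmitted.** Let $q\to\infty$ and $L=nq^{o(1)}$. For every $P_X$ and every cipher, there is a $d$ for which a plain code has zero distortion with $o(n\log q)$ bits, while every reversed code with vanishing distortion has
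$$\log M+I(X^n;C)\ \ge\ H(P_{X^n})-o(n\log q).\tag{1}$$
The permutation cipher meets this bound for every $P_X$. Theorem 1 is a non-asymptotic form.
2. **The exact first-order trade-off.** Let the source be uniform, $n\to\infty$ and $L=q^{o(1)}$. Measure rate and leakage in units of $n\log q$ bits, and take the worst case over $d$. Then excess rate, excess distortion and leakage must sum to at least one, and every such triple is attainable (Theorem 2). In particular, a secret cipher can force the operator to send as many bits as lossless transmission.
3. **A loss under Hamming distortion.** Let a cipher on $N$ bits have polynomial length and leak $o(N)$ bits for every source. At each distortion level in $(0,\frac12)$, it loses a constant rate on some source made of i.i.d. blocks of $O(\log N)$ bits (Theorem 3). For blocks of at most $\log N$ bits, the permutation cipher has this secrecy and loses nothing.

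Throughout, the reversed code may be tailored to the cipher, the source and the distortion function, and it may have unlimited complexity. The bounds say nothing for a fixed alphabet and $n\to\infty$, in agreement with [3], [4].

Earlier negative results are of a different kind. Klinc *et al.* [5] ruled out efficient generic lossless compression for block ciphers in ECB mode. The usual impossibility proof for information-theoretic homomorphic encryption reduces to private information retrieval [6], [7] and needs a decoder that does not know the evaluated function. The same convention is used in work on the download rate of homomorphic secret sharing [8]. Our decoder knows $d$, so that reduction does not apply.

The closest work in method concerns two-query locally decodable codes and is due to Kerenidis and de Wolf [9], Wehner and de Wolf [10], and Ben-Aroya, Regev and de Wolf [11]. For $n=1$ and zero leakage, our spectral argument is essentially theirs. Lemma 4 below is a dual, weighted form of the XOR bound in [11], and the passage from parities to many simultaneous guesses also follows [11]. What we add is the exact exchange between rate, Shannon leakage and average distortion, for every $n$ and $P_X$, and the result for Hamming distortion.

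Section II gives the achievable points. Section III proves (1) and the trade-off, Section IV treats Hamming distortion, and Section V concludes. The lemmas are proved in the appendices.

## II. Reversed Systems with a Fixed Cipher

### A. Excess Rate and Excess Distortion

Fix $P_X$ and $n$. A cipher has *excess* $(\rho,\eta)$ if the following holds for every finite $\mathcal Y$ and every $d:\mathcal X\times\mathcal Y\to[0,1]$. Whenever a plain code has $M$ messages and distortion $D$, some reversed code uses at most $\log M+\rho n\log q$ bits and has distortion at most $D+\eta$.

### B. Permutation Cipher

Let $K$ be a uniform permutation of the $n$ positions. The permuted sequence is again i.i.d. with distribution $P_X$. The operator applies any plain code to it, and the receiver undoes the permutation on the reconstruction [3]. The excess is thus $(0,0)$. The ciphertext determines the type and is independent of $X^n$ given the type, so
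$$I(X^n;C)=H(P_{X^n}).\tag{2}$$

We need an estimate of this entropy. If $N_x$ counts the occurrences of $x$, the observed type has probability $n!\prod_xP_X(x)^{N_x}/N_x!$. Jensen's inequality under the size-biased law gives $\mathsf E[N_x\log N_x]\le nP_X(x)\log(1+nP_X(x))$. With $n!\ge(n/e)^n$ and $N_x!\le N_x^{N_x}$, we obtain
$$H(P_{X^n})\le n\,\mathsf E\log\frac{e(1+nP_X(X))}{nP_X(X)}\le n\,\mathsf E\log^+\frac1{nP_X(X)}+3n.\tag{3}$$
For the uniform source we also have
$$H(P_{X^n})\ge n\log q-\log n!\ge n\log(q/n).\tag{4}$$

### C. Time Sharing with the Modulo-Sum Cipher

Let $P_X$ be uniform and $n=n_1+n_2+n_3$. Permute the first $n_1$ letters, and add independent uniform pads modulo $q$ to the others. The ciphertext is uniform on $\mathcal X^n$ and leaks at most $n_1\log q$ bits.

The operator applies the given plain code to the ciphertext and also forwards $n_2$ padded letters. On the first $n_1$ positions, the receiver unpermutes the reconstruction and incurs the expected distortion that the plain code has there. On the forwarded positions, it decrypts and chooses the best reconstruction, which is no worse than the plain code. Each remaining position costs at most 1. The excess is therefore $(n_2/n,\,n_3/n)$.

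## III. Information Leakage of an Arbitrary Cipher

Fix $P_X$, $n$, a cipher and an integer $s\ge2$. For a map $F:\mathcal X\to\mathbb Z_s$, let
$$\mathcal Y=\mathbb Z_s,\qquad d_F(x,y)=\mathbf 1\{y\ne F(x)\}.$$
The receiver wants one attribute of each letter. A plain code achieves zero distortion with $n\log s$ bits.

Give each letter the weight
$$\omega(x)=\log^+\frac1{L\max\{P_X(x),1/q\}}.$$
Then $0\le\omega(x)\le\bar\omega$, where $\bar\omega=\log^+(q/L)$, and
$$\omega(x)>0\quad\Longrightarrow\quad P_X(x)\le2^{-\omega(x)}/L.\tag{5}$$
For a reversed code, let $S$ be the set of positions $i$ such that $Y_i=F(X_i)$, $\omega(X_i)>0$, and $X_i$ occurs only once in $X^n$. The constants in $O(\cdot)$ are absolute in this section.

**Lemma 1.** *For at least half of the maps $F$, every reversed code satisfies*
$$\mathsf E\sum_{i\in S}\omega(X_i)\le\log M+I(X^n;C)+\frac{6n\bar\omega}{\log s}+O(n+\log L).\tag{6}$$

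Appendix A contains the proof, whose idea is as follows. Each plaintext defines a linear operator from functions of the ciphertext to functions of the key. If $t$ bits are leaked, its norm is at most $2^{t/2}$. We average these operators with phases given by the attributes of $j$ letters.

A code that delivers those attributes forces the average to have norm at least about $M^{-1/2}$. For a random $F$, on the other hand, the phases cancel. Since the dimension is at most $2^L$, the norm is at most about $2^{t/2}(L/q)^{j/2}$ for the uniform source. Comparing the two gives $j\log(q/L)\lesssim\log M+t$.

We now evaluate the left side of (6) for a code with distortion $D$. Wrong positions carry expected weight at most $nD\bar\omega$. By (5) and $L\ge n$, a letter $x$ of positive weight reappears elsewhere with probability at most $2^{-\omega(x)}$. As $\omega2^{-\omega}\le1$, repeated letters carry expected weight at most $n$. Hence
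$$\mathsf E\sum_{i\in S}\omega(X_i)\ge n\,\mathsf E\,\omega(X)-nD\bar\omega-n.\tag{7}$$
Moreover,
$$\log^+\frac1{nP_X(x)}\le\omega(x)+\log\frac Ln+\log^+\frac1{qP_X(x)},$$
and the last term has mean at most 1. So (3) gives
$$n\,\mathsf E\,\omega(X)\ge H(P_{X^n})-n\log(L/n)-4n.\tag{8}$$
Combining (6)–(8) with $\log L\le n+\log(L/n)$ proves our main result.

**Theorem 1.** *Fix any $P_X$ on $q$ letters, any $n\ge1$, any cipher of length $L\ge n\log q$, and any $s\ge2$. For at least half of the maps $F:\mathcal X\to\mathbb Z_s$, every reversed code with $M$ messages and distortion $D$ under $d_F$ satisfies*
$$\log M+I(X^n;C)\ \ge\ H(P_{X^n})-n\Big(D+\frac6{\log s}\Big)\log^+\frac qL-O\Big(n\log\frac{2L}n\Big).\tag{9}$$

The choice $\log s=\lceil\sqrt{\log q}\,\rceil$ yields (1). With the same choice, a cipher with excess $(\rho,\eta)$ has a reversed code for $d_F$ with $\log M\le n\log s+\rho n\log q$ and $D\le\eta$. Inserting this code in (9) gives (10) below. The two consequences then follow from (2), (4) and Section II-C.

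**Theorem 2.** *Every cipher with excess $(\rho,\eta)$ satisfies*
$$I(X^n;C)\ge H(P_{X^n})-(\rho+\eta)\,n\log q-O\Big(n\sqrt{\log q}+n\log\frac{2L}n\Big).\tag{10}$$
*Consequently, the following hold as $q\to\infty$.*

1. *Let $P_X$ and $n$ vary arbitrarily, with $L=nq^{o(1)}$. The least leakage of a cipher with excess $(o(1),o(1))$ is $H(P_{X^n})+o(n\log q)$, and the permutation cipher attains it.*
2. *Let $P_X$ be uniform, $n\to\infty$ and $L=q^{o(1)}$, and fix $\rho,\eta,\iota\in[0,1]$. Ciphers with excess $(\rho+o(1),\eta+o(1))$ and leakage at most $(\iota+o(1))\,n\log q$ exist if and only if*
$$\rho+\eta+\iota\ge1.$$

For example, take the uniform source with $n\le q^{1-\epsilon}$ and $L=nq^{o(1)}$. By (4), every cipher with vanishing excess then leaks at least $1-o(1)$ times as much as the permutation cipher.

## IV. Rate Loss under Hamming Distortion

We now fix the distortion function and choose the source after the cipher. Let $\mathcal X=\mathcal Y=\{0,1\}^\ell$ with $\ell\ge2$, and let $d(x,y)=|x\oplus y|/\ell$. The plaintext has $N=n\ell$ bits, and the rate is $R=(\log M)/N$. Let
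$$\Lambda=\max I(X^n;C),$$
where the maximum is over all distributions on $\mathcal X^n$. We assume
$$L\le2^{\kappa\ell},\qquad\Lambda\le\kappa N.\tag{11}$$
Since $L\ge n\ell$, this implies $\ell\ge1/\kappa$ and $n\le2^{\kappa\ell}$.

Fix $D\in(0,\frac12)$ and put
$$\gamma=1-2D,\qquad R_0=1-\log\big(1+\sqrt{1-\gamma^2}\big).$$
Let $h$ be the binary entropy function. Fix $\delta\in(0,\frac12)$ with $h(\delta)<R_0$, and put
$$r=h(\delta),\qquad R_1=r+2\delta\log(1/\gamma).\tag{12}$$
Here and in Appendices C and D, $o(1)$ tends to zero with $\kappa$, for fixed $D$ and $\delta$, uniformly in everything else.

Let $m=\lceil2^{r\ell}\rceil$. Draw a codebook of $nm$ independent uniform words $a_1,\dots,a_{nm}\in\{0,1\}^\ell$. Given the codebook, the source is
$$X_i=a_{J_i}\oplus Z_i,$$
where $J_i$ is a uniform index and $Z_i$ consists of i.i.d. Bernoulli($D$) bits. All these variables are independent of each other and of $K$. Sending the nearest codeword of each letter gives distortion at most $D$ at rate $r+o(1)$.

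The next lemma says that, after encryption, each index costs $\ell R_1$ bits instead of $\ell r$.

**Lemma 2.** *Under (11), with probability $1-o(1)$ the codebook has the following property. For every $M$ and $g$, and all lists $\mathcal L_i$ of at most $3\ell$ indices computed from $(g(C),K)$,*
$$\frac1n\sum_i\mathsf{Pr}(J_i\in\mathcal L_i)\le\frac R{R_1}+o(1).$$

The proof is in Appendix C. It splits the noise distribution around each codeword into Fourier degrees below and above $\delta\ell$. The low part has small norm. The high part is nearly isotropic for a random codeword, and matrix concentration transfers this property to the sampled codebook for all compressors at once.

The following lemma, proved in Appendix D, says that a good code must deliver most of the indices.

**Lemma 3.** *With probability $1-o(1)$, the codebook admits lists $\mathcal L(y)$, $y\in\{0,1\}^\ell$, of at most $3\ell$ indices with the following property. Every reversed code with distortion at most $D+\kappa$ satisfies*
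$$R\ge R_0-\vartheta\,(R_0-r)-o(1),\qquad\text{where }\ \vartheta=\frac1n\sum_i\mathsf{Pr}\big(J_i\in\mathcal L(Y_i)\big).$$

Fix a codebook with both properties. Lemma 2, applied to $\mathcal L_i=\mathcal L(Y_i)$, gives $\vartheta\le R/R_1+o(1)$. We substitute this in Lemma 3 and solve for $R$.

**Theorem 3.** *Fix $D$ and $\delta$ as above, and $\epsilon>0$. There is $\kappa>0$ such that, for every cipher satisfying (11), some distribution $P_X$ on $\{0,1\}^\ell$ has these two properties.*

1. *A plain code of rate at most $r+\epsilon$ has distortion at most $D$.*
2. *Every reversed code with distortion at most $D+\kappa$ has rate at least $R^*-\epsilon$, where*
$$R^*=\frac{R_0R_1}{R_0+R_1-r}=r+\frac{(R_0-r)(R_1-r)}{R_0+R_1-r}>r.$$

For $D=0.1$ and $\delta=0.025$, we have $r\approx0.169$ and $R^*\approx0.176$. For $D=0.25$ and $\delta=0.001$, we have $R^*/r\approx1.15$. As $D\to\frac12$, the choice $\delta=\gamma^2/\log^2(1/\gamma)$ gives $r/R_0\to0$ and $R_1/r\to2$, so that $R^*/r\to2$.

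Theorem 3 locates, up to a constant factor, the block size at which reversal stops being free. If $L\le N^k$, the first condition in (11) holds once $\ell\ge(k/\kappa)\log N$. In the other direction, the permutation cipher has no loss for any $P_X$, and counting types gives
$$\Lambda\le\min\big\{2^\ell\log(n+1),\ n\log\big(e(1+2^\ell/n)\big)\big\}.$$
This is a vanishing fraction of $N$ when $\ell\le\log N$ and $N\to\infty$.

## V. Conclusion

On a large alphabet, a cipher of length $nq^{o(1)}$ that is chosen before the distortion function must pay for the type in leakage, in rate or in distortion. The permutation cipher pays in leakage and is optimal to first order for every memoryless source. The modulo-sum cipher pays in rate, and for the uniform source with $L=q^{o(1)}$ no secret cipher does better in the worst case. A constant loss remains under Hamming distortion when the cipher is chosen before the source.

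We do not claim that $R^*$ is tight. Our results do not cover a cipher that knows both the source and the distortion function but not the rate. They also do not cover computational secrecy, where rate-one homomorphic encryption is available [12].

## Appendix A: Proof of Lemma 1

We write $e(z)=\exp(2\pi\sqrt{-1}\,z/s)$, and $\|\cdot\|$ for the operator norm. The following lemma is proved in Appendix B.

**Lemma 4.** *Let $0\le j\le L$. Let $B_z$ be linear maps from a Hilbert space of dimension at most $2^L$ to another Hilbert space, indexed by the $j$-tuples $z$ of distinct letters. Let $\theta\in(\mathbb Z_s\setminus\{0\})^j$, and let $F:\mathcal X\to\mathbb Z_s$ be uniformly random. Then*
$$\mathsf E\Big\|\sum_z\prod_{i=1}^je(\theta_iF(z_i))\,B_z\Big\|\le(32L)^{j/2}\Big(\sum_z\|B_z\|^2\Big)^{1/2}.$$

For distributions $\mu$ and $\nu$, the negative part of $\log(\mu/\nu)$ has $\mu$-mean at most 1. Thus
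$$\mathsf E_\mu\log^+(\mu/\nu)\le\mathrm{KL}(\mu\|\nu)+1.\tag{13}$$
We consider only plaintexts and ciphertexts of positive probability. Let $P(c|x^n)=\mathsf{Pr}(f(x^n,K)=c)$ and
$$\imath(x^n,c)=\Big\lceil\log^+\frac{P(c|x^n)}{P_C(c)}\Big\rceil .$$
By (13), $\mathsf E\,\imath(X^n,C)\le I(X^n;C)+2$. Set
$$\Delta=\frac{4n}{\log s},\qquad N_0=2\cdot3^n(L+1)^2,\qquad A=5n+4\log N_0+2\log L .$$

For $U\subseteq\{1,\dots,n\}$ and integers $0\le u,t\le L$, let $\mathcal E=\mathcal E(U,u,t)$ be the set of pairs $(x^n,c)$ such that

- the letters $x_i$, $i\in U$, are distinct and have positive weight;
- $\lfloor\sum_{i\in U}\omega(x_i)\rfloor=u$;
- $\imath(x^n,c)=t$.

These sets depend neither on $F$ nor on the code.

*Choice of $F$.* Fix $(U,u,t)$ and a set $T\subseteq U$ with $|U\setminus T|\le\Delta$. Define $V_{x^n}:L^2(P_C)\to L^2(P_K)$ by
$$(V_{x^n}v)(k)=v(f(x^n,k))\,\mathbf 1_{\mathcal E}(x^n,f(x^n,k)).$$
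On $\mathcal E$ we have $P(c|x^n)\le2^tP_C(c)$. Therefore
$$\|V_{x^n}v\|^2=\sum_cP(c|x^n)\mathbf 1_{\mathcal E}(x^n,c)|v(c)|^2\le2^t\|v\|^2 .$$
For $z\in\mathcal X^T$ and $\theta\in(\mathbb Z_s\setminus\{0\})^T$, put
$$B_z=\sum_{x^n:\,x_T=z}P_X^n(x^n)V_{x^n},\qquad\Phi_\theta=\sum_z\prod_{i\in T}e(\theta_iF(z_i))\,B_z .$$
Then $\|B_z\|\le2^{t/2}\,\mathsf{Pr}(X_T=z)$. If $B_z\ne0$, the letters of $z$ are distinct, have positive weight, and have total weight at least $u-\Delta\bar\omega$. In that case (5) gives $\mathsf{Pr}(X_T=z)\le L^{-|T|}2^{-u+\Delta\bar\omega}$. It follows that
$$\sum_z\|B_z\|^2\le L^{-|T|}\,2^{t-u+\Delta\bar\omega}.$$
By Lemma 4, $\mathsf E_F\|\Phi_\theta\|\le(32^n2^{t-u+\Delta\bar\omega})^{1/2}$.

There are at most $N_0/2$ quadruples $(U,T,u,t)$. By Markov's inequality, at least half of the maps $F$ satisfy
$$s^{-|T|}\sum_\theta\|\Phi_\theta\|\le N_0\big(32^n\,2^{t-u+\Delta\bar\omega}\big)^{1/2}\tag{14}$$
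for all quadruples with $|U\setminus T|\le\Delta$. We fix such an $F$.

*Bound for an arbitrary code.* Call $(u,t)$ *large* if $u\ge\log M+t+\Delta\bar\omega+A$. Let $\mathcal B$ be the event that the pair $\big(\lfloor\sum_{i\in S}\omega(X_i)\rfloor,\ \imath(X^n,C)\big)$ is large. On $\mathcal B$ both entries are at most $n\bar\omega\le L$. A union bound over the value $U$ of $S$ gives
$$\mathsf{Pr}(\mathcal B)\le\sum_U\sum_{(u,t)\text{ large}}\mathsf E\Big[\mathbf 1_{\mathcal E}\prod_{i\in U}\mathbf 1\{Y_i=F(X_i)\}\Big]=\sum_U\sum_{(u,t)\text{ large}}\sum_{T\subseteq U}s^{-|U\setminus T|}\,\Gamma,\tag{15}$$
where
$$\Gamma=\Gamma(U,T,u,t)=\mathsf E\Big[\mathbf 1_{\mathcal E}\prod_{i\in T}\Big(\mathbf 1\{Y_i=F(X_i)\}-\frac1s\Big)\Big].$$

Consider first the terms with $|U\setminus T|>\Delta$. Here $s^{-|U\setminus T|}\le s^{-1/2}s^{-\Delta/2}=s^{-1/2}4^{-n}$. Also $|\Gamma|\le\mathsf{Pr}(\mathcal E)$, and for fixed $U$ the sets $\mathcal E(U,u,t)$ are disjoint. There are $3^n$ pairs $T\subseteq U$, so these terms contribute at most $s^{-1/2}$.

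For the other terms we use $\mathbf 1\{y=z\}-\frac1s=\frac1s\sum_{\theta\ne0}e(\theta(z-y))$. Let $v_\mu$ be the indicator of $g^{-1}(\mu)$. Then
$$\Gamma=s^{-|T|}\sum_\theta\sum_{\mu=1}^M\mathsf E_K\Big[\prod_{i\in T}e(-\theta_i\phi_i(\mu,K))\cdot(\Phi_\theta v_\mu)(K)\Big].$$
The phases have modulus one, and $\sum_\mu\|v_\mu\|\le\sqrt M$. So (14) gives, for large $(u,t)$,
$$|\Gamma|\le\sqrt M\,s^{-|T|}\sum_\theta\|\Phi_\theta\|\le N_0(32^n2^{-A})^{1/2}=\frac1{N_0L}.$$
These terms contribute at most $1/L$ to (15). Hence $\mathsf{Pr}(\mathcal B)\le s^{-1/2}+1/L$, and
$$\mathsf E\sum_{i\in S}\omega(X_i)\le\log M+\mathsf E\,\imath(X^n,C)+\Delta\bar\omega+A+1+\big(s^{-1/2}+1/L\big)n\bar\omega .$$
Finally, $s^{-1/2}\le2/\log s$, $n\bar\omega\le L$ and $A=O(n+\log L)$. This proves (6). ∎

## Appendix B: Proof of Lemma 4

The case $j=0$ is trivial, so let $j\ge1$. Let $F'$ be an independent copy of $F$. The letters of each tuple are distinct, and each $e(\theta_iF'(z_i))$ has mean zero. By Jensen's inequality, the expectation in the lemma is at most $\mathsf E\|\sum_zB_z'\|$, where
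$$B'_z=\prod_i\big(e(\theta_iF(z_i))-e(\theta_iF'(z_i))\big)B_z .$$

Exchanging $F(x)$ and $F'(x)$ preserves their joint law, and it changes the sign of $B'_z$ exactly when $x$ occurs in $z$. We may therefore replace the sum by $W=\sum_z\varepsilon_zB'_z$. Here $\varepsilon_z=\prod_i\varepsilon_{z_i}$, and the $\varepsilon_x$ are independent uniform signs.

Condition on $F$ and $F'$, and put $b_z=\|B_z'\|\le2^j\|B_z\|$. For a positive integer $p$, expand $\operatorname{tr}(W^*W)^p$. Each product of signs has mean 0 or 1. Each trace has modulus at most $2^L$ times the product of the norms. Thus
$$\mathsf E\|W\|^{2p}\le2^L\,\mathsf E\Big(\sum_z\varepsilon_zb_z\Big)^{2p}.$$

Bonami's inequality [13, Theorem 9.21] states that a real polynomial $Q$ of degree $j$ in independent uniform signs has $\|Q\|_{2p}\le(2p-1)^{j/2}\|Q\|_2$. Each monomial above comes from at most $j!$ tuples, so $\|Q\|_2^2\le j!\sum_zb_z^2$. Take $p=\lceil L/j\rceil$, so that $L/p\le j$ and $pj\le2L$. Then
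$$(\mathsf E\|W\|)^2\le2^{L/p}(2pj)^j\sum_zb_z^2\le(32L)^j\sum_z\|B_z\|^2 .\qquad∎$$

## Appendix C: Proof of Lemma 2

*Reduction to separate codebooks.* For a codebook and a law $\nu$ of $J^n$, let
$$\Xi(\nu)=\sup\Big[\frac1n\sum_i\mathsf{Pr}(J_i\in\mathcal L_i)-\frac R{R_1}\Big]^+,$$
where the supremum is over $M$, $g$ and the lists. This function takes values in $[0,1]$, is convex in $\nu$, and is 1-Lipschitz in total variation. By Markov's inequality, it suffices to show $\mathsf E\,\Xi=o(1)$ for the uniform law.

The uniform law is within $n/m=o(1)$ of the uniform law on tuples of distinct indices. The latter is obtained by splitting the $nm$ indices at random into $n$ classes of size $m$, and drawing $J_i$ uniformly from class $i$. By convexity and symmetry, we may fix the classes. From now on, position $i$ has its own independent codebook $a_{i,1},\dots,a_{i,m}$, and $J_i$ is uniform on $\{1,\dots,m\}$.

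*The operators of the cipher.* The capacity-achieving output distribution $Q$ of the channel $P(c|x^n)$ satisfies $\mathrm{KL}(P(\cdot|x^n)\|Q)\le\Lambda$ for every $x^n$ [14, Theorem 4.5.1]. Put $\sigma=\sqrt\kappa$ and
$$\mathcal E=\{(x^n,c):P(c|x^n)\le2^{\sigma N}Q(c)\}.$$
By (11) and (13), $\mathsf{Pr}(\mathcal E^c)\le(\Lambda+1)/(\sigma N)\le2\sigma$ for every source.

Let $\mathcal H$ be the real $L^2$ space of the uniform distribution on $\{0,1\}^\ell$. Define $V_k:L^2(Q)\to\mathcal H^{\otimes n}$, and a map $\Psi$ on operators, by
$$(V_kv)(x^n)=v(f(x^n,k))\,\mathbf 1_{\mathcal E}(x^n,f(x^n,k)),\qquad\Psi(H)=\mathsf E_K[V_K^*HV_K].$$
The map $\Psi$ is linear, preserves the semidefinite order $\preceq$, and does not depend on the codebooks. Its values act on a space of dimension at most $2^L$.

Call $H\succeq0$ *$\beta$-dominated* if $H$ is at most the operator of multiplication by some nonnegative function $\pi$ of mean at most $\beta$. In that case
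$$\langle v,\Psi(H)v\rangle\le2^{-N}\sum_{x^n}\pi(x^n)\sum_cP(c|x^n)\mathbf 1_{\mathcal E}(x^n,c)v(c)^2\le2^{\sigma N}\beta\|v\|^2.\tag{16}$$
Tensor products preserve the order on positive semidefinite operators, so domination constants multiply.

We write $[w]$ for the operator $u\mapsto\langle w,u\rangle w$. By the Cauchy–Schwarz inequality, $\langle w,u\rangle^2\le\|w\|_1\,\mathsf E[|w|u^2]$. Hence $[w]$ is $\|w\|_1^2$-dominated.

*Splitting the noise.* The density of $a\oplus Z_i$ with respect to the uniform distribution is
$$w_a=\sum_{S\subseteq\{1,\dots,\ell\}}\gamma^{|S|}\chi_S(a)\chi_S,$$
where the $\chi_S$ are the Walsh characters. Write $w_a=w_a^0+w_a^1$, where $w_a^0$ collects the terms with $|S|\le\delta\ell$. Put $\tau=\gamma^{2\delta\ell}$.

We have $2\delta\le h(\delta)<R_0\le1-\sqrt{1-\gamma^2}\le\gamma^2$. So $z=\delta/((1-\delta)\gamma^2)$ is at most 1, and
$$1\le\|w_a^0\|_2^2=\sum_{j\le\delta\ell}\binom\ell j\gamma^{2j}\le z^{-\delta\ell}(1+z\gamma^2)^\ell=2^{r\ell}\tau\le m\tau .$$
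It follows that $\|w_a^1\|_1\le1+\|w_a^0\|_2\le2\sqrt{m\tau}$. For uniform $a$, orthogonality of the characters gives
$$\mathsf E_a[w_a^1]=\sum_{|S|>\delta\ell}\gamma^{2|S|}[\chi_S]\preceq\tau I .$$

Define
$$G(a)=2m\big(\tau I+[w_a^1]\big),\qquad\bar G=\mathsf E_aG(a),\qquad H_i=\frac1m\sum_{j=1}^mG(a_{i,j}).$$
Then $\bar G$ is $\alpha$-dominated with $\alpha=4m\tau$, and each $G(a)$ is $\beta$-dominated with $\beta=10m^2\tau$. Since $[w_a]\preceq2[w_a^0]+2[w_a^1]$ and $[w_a^0]\preceq m\tau I$, we also have
$$[w_{a_{i,j}}]\preceq H_i\qquad\text{for every }j.\tag{17}$$

*Concentration.* Let $\bar w_i=\frac1m\sum_jw_{a_{i,j}}$. This is a density, so $[\bar w_i]$ is 1-dominated. For $U\subseteq\{1,\dots,n\}$, let $H_U$ be the tensor product with factor $H_i$ for $i\in U$ and $[\bar w_i]$ for $i\notin U$. We claim that, with probability at least $1-2^{-L}$,
$$\|\Psi(H_U)\|\le2^{\sigma N}(74Lm\tau)^{|U|}\qquad\text{for all }U.\tag{18}$$

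We use the following form of the matrix Chernoff bound [15, Theorem 1.1]. If $W_j$ are independent positive semidefinite matrices of dimension at most $2^L$ and norm at most $b$, then
$$\mathsf{Pr}\Big(\Big\|\sum_jW_j\Big\|>t\Big)\le2^L2^{-t/b}\qquad\text{whenever }t\ge6\Big\|\sum_j\mathsf EW_j\Big\|.\tag{19}$$

Fix $U=\{i_1,\dots,i_u\}$ and the codebooks outside $U$. A *stage-$k$ product* has the factors

- $[\bar w_i]$ at each position outside $U$;
- $H_i$ at the positions $i_1,\dots,i_k$;
- either $\bar G$ or $G(a)$, for an arbitrary word $a$, at each remaining position.

Let $\psi=6\alpha+5L\beta/m\le74Lm\tau$. We show by induction on $k$ that, outside a small event, every stage-$k$ product $H$ with $k'$ factors $\bar G$ and $k''$ factors of the form $G(a)$ satisfies
$$\|\Psi(H)\|\le2^{\sigma N}\psi^k\alpha^{k'}\beta^{k''}.\tag{20}$$

For $k=0$ this is (16). Suppose (20) holds at stage $k-1$. That event does not involve codebook $i_k$, so we condition on all the other codebooks. Fix a stage-$k$ product $H$, and put $E_0=2^{\sigma N}\psi^{k-1}\alpha^{k'}\beta^{k''}$. Expanding $H_{i_k}$ writes $\Psi(H)$ as a sum of $m$ independent positive semidefinite matrices. By the induction hypothesis, each has norm at most $E_0\beta/m$, and the sum of their means has norm at most $E_0\alpha$. By (19) with $t=E_0\psi$, the bound (20) fails for $H$ with probability at most $2^{-4L}$.

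The number of choices of $U$, $k$ and $H$ is at most $2^nn(2^\ell+1)^n\le2^{3L}$. A union bound proves (18).

*Guessing the indices.* Fix codebooks satisfying (18), a compressor $g$, and guesses $\hat J_i(\mu,k)$ for $i\in U$. Let $v_\mu$ be the indicator of $g^{-1}(\mu)$. Let $w_{\mu,k}$ be the tensor product of $w_{a_{i,\hat J_i(\mu,k)}}$ for $i\in U$ and $\bar w_i$ for $i\notin U$. By (17), $[w_{\mu,k}]\preceq H_U$. Therefore
$$\begin{aligned}\mathsf{Pr}\big(\mathcal E,\ \hat J_i(g(C),K)=J_i\text{ for all }i\in U\big)&=m^{-|U|}\sum_\mu\mathsf E_K\langle w_{\mu,K},V_Kv_\mu\rangle\\&\le m^{-|U|}\sum_\mu\langle v_\mu,\Psi(H_U)v_\mu\rangle^{1/2}\\&\le\big(M\,2^{\sigma N}(74L)^n\,2^{-|U|\ell R_1}\big)^{1/2}.\end{aligned}$$
The last step uses (18), $\sum_\mu\|v_\mu\|\le\sqrt M$ and $\tau/m\le2^{-\ell R_1}$.

There are at most $(6\ell)^n$ ways to choose $U$ and a place in each of its lists. Hence, except with probability $2\sigma+(6\ell)^{-n}=o(1)$, the number of positions with $J_i\in\mathcal L_i$ is less than
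$$\frac{\log M+\sigma N+n\log(74L)+4n\log(6\ell)}{\ell R_1}=n\Big(\frac R{R_1}+o(1)\Big).$$
Thus $\Xi=o(1)$ whenever (18) holds, and $\mathsf E\,\Xi=o(1)$. ∎

## Appendix D: Proof of Lemma 3

Let $\zeta=2\sqrt{D(1-D)}=\sqrt{1-\gamma^2}$. For a uniform word $a$ and any $y$, we have $\mathsf E\,\zeta^{|a\oplus y|}=2^{-\ell R_0}$. Define
$$\xi_j(y)=\min\Big\{1,\ \frac{2^{\ell R_0}}{nm}\,\zeta^{|a_j\oplus y|}\Big\},\qquad\mathcal L(y)=\{j:\xi_j(y)=1\}.$$
For fixed $y$, the $\xi_j(y)$ are independent, lie in $[0,1]$, and have total mean at most 1. Hence
$$\mathsf E\,2^{\sum_j\xi_j(y)}\le\prod_j\big(1+\mathsf E\,\xi_j(y)\big)<3 .$$
By Markov's inequality and a union bound, with probability at least $1-3\cdot2^{-2\ell}$,
$$\sum_j\xi_j(y)\le3\ell\qquad\text{for all }y.\tag{21}$$
Fix such a codebook. Its lists have at most $3\ell$ elements.

Put $\lambda=\frac12\log\frac{1-D}D$, so that $(1-D)2^{-\lambda}+D2^\lambda=\zeta$. Define
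$$\Theta(j,x,y)=2^{\lambda(|x\oplus a_j|-|x\oplus y|)}\cdot\begin{cases}nm,&j\in\mathcal L(y),\\2^{\ell R_0},&j\notin\mathcal L(y).\end{cases}$$
Given $J_i=j$, the first factor of $\Theta(j,X_i,y)$ has mean $\zeta^{|a_j\oplus y|}\le1$. So for every fixed $y$, (21) gives
$$\mathsf E\,\Theta(J_i,X_i,y)\le\sum_j\xi_j(y)\le3\ell .$$

For each value of the key, $Y^n$ takes at most $M$ values. The pairs $(J_i,X_i)$ are independent of each other and of the key. Summing over the possible outputs, we obtain
$$\mathsf E\prod_{i=1}^n\Theta(J_i,X_i,Y_i)\le M(3\ell)^n .$$
Let $D'$ be the distortion of the code. We apply Jensen's inequality to the logarithm, use $nm\ge2^{r\ell}$, and divide by $N$. This gives
$$\lambda(D-D')+\vartheta r+(1-\vartheta)R_0\le R+\frac{\log(3\ell)}\ell .$$
Since $D'\le D+\kappa$, the lemma follows. ∎

## References

[1] M. Johnson, P. Ishwar, V. Prabhakaran, D. Schonberg, and K. Ramchandran. On compressing encrypted data. *IEEE Trans. Signal Processing*, 52(10):2992–3006, 2004.

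[2] A. D. Wyner and J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inform. Theory*, 22(1):1–10, 1976.

[3] W. Kang and N. Liu. Compressing encrypted data and permutation cipher. arXiv:1408.5666, 2014.

[4] W. Kang and N. Liu. Compressing encrypted data: Achieving optimality and strong secrecy via permutations. *IEEE Trans. Inform. Theory*, 62(12), 2016.

[5] D. Klinc, C. Hazay, A. Jagmohan, H. Krawczyk, and T. Rabin. On compression of data encrypted with block ciphers. arXiv:1009.1759, 2010.

[6] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. *J. ACM*, 45(6), 1998.

[7] M. Newman. Further limitations on information-theoretically secure quantum homomorphic encryption. arXiv:1809.08719, 2018.

[8] I. Fosli, Y. Ishai, V. I. Kolobov, and M. Wootters. On the download rate of homomorphic secret sharing. arXiv:2111.10126, 2021.

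[9] I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *J. Comput. System Sci.*, 69(3), 2004.

[10] S. Wehner and R. de Wolf. Improved lower bounds for locally decodable codes and private information retrieval. In *Proc. ICALP*, 2005.

[11] A. Ben-Aroya, O. Regev, and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. In *Proc. FOCS*, 2008. arXiv:0705.3806.

[12] Z. Brakerski, N. Döttling, S. Garg, and G. Malavolta. Leveraging linear decryption: Rate-1 fully-homomorphic encryption and time-lock puzzles. In *Proc. TCC*, 2019.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[15] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4):389–434, 2012.
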